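\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lp}[theorem]{LP}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{Individual Fairness under Group Upper Bounds in Bipartite Matching -- A Short Proof from the Last Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ items is to be assigned to at most one platform. An item lies in at most $\Delta$ groups, and every platform has an integer upper bound for every group. Panda, Louis and Nimbhorkar compute in polynomial time a distribution over matchings that respect these bounds. On feasible instances, it approximates both the optimal expected size and the items' individual fairness requirements within a factor $O(\Delta\log(n/\epsilon))$, up to an additive $\epsilon$. We give a short proof of their theorem. We run their greedy procedure until nothing is left, and count the constraints that block a single edge of the last matching. This one count replaces their dual fitting, induction over scales and error estimates. It gives the factor $\Delta+1$ with no additive error.
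\end{abstract}

\section{Introduction}

When items are assigned to platforms, as students are to schools, two kinds of fairness may be required at once. A platform may cap the number of items that it takes from each group [Definition~\ref{def:group}]. An item may be promised a certain chance of receiving one of its favourite platforms [Definition~\ref{def:ind}]. The first requirement concerns every outcome, and the second concerns the lottery from which the outcome is drawn.

Panda, Louis and Nimbhorkar \cite{PLN} study the two together. Their main theorem \cite[Theorems 3.4 and 4.1]{PLN} allows each item to lie in up to $\Delta$ groups. It gives a lottery that never exceeds a cap, and that loses a factor $O(\Delta\log(n/\epsilon))$ in the expected size and in the individual guarantees.

\emph{The aim of this paper is to prove that theorem by one counting inequality.}

\subsection{An overview of the result and technique}

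The algorithm of \cite{PLN} solves a linear program (LP) and repeatedly subtracts from the solution a multiple of a maximal group-fair matching. The whole difficulty is to bound the sum of the multipliers. In \cite{PLN}, an auxiliary LP and its dual show that each matching is large. An induction then charges $2(\Delta+1)$ to each halving of the residual vector, and a further lemma accounts for the residue that is discarded.

We never estimate the size of a matching. An edge of the last matching was available in every round, so in every round one of its at most $\Delta+1$ constraints was filled to capacity. The rounds that fill a given constraint have total weight at most $1$, because the LP solution obeys that constraint. Hence the multipliers sum to at most $\Delta+1$. The only outside fact used in the proof is that LPs can be solved in polynomial time.

\section{Related Work}

The problem, the LP and the greedy subtraction loop all come from \cite{PLN}. For group upper bounds without individual fairness, Sankar, Louis, Nasre and Nimbhorkar \cite{SLNN} give a $\frac{1}{\Delta+1}$-approximation.

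Group-fair matchings are $b$-matchings in a hypergraph of rank at most $\Delta+1$, and approximate convex decompositions are known in that setting. Carr and Vempala \cite{CV} obtain them from LP-relative approximation algorithms by the ellipsoid method. Anegg, Angelidakis and Zenklusen \cite[Theorem 3]{AAZ} take this route to sample hypergraph $b$-matchings.

The closest method is the iterative packing of Parekh \cite{Par}, developed by Parekh and Pritchard \cite{PP}. It inserts the edges one by one into a weighted family of solutions. Each insertion bounds the weight of the blocked solutions and splits members of the family, in a way that keeps their number small. Its basic form gives total weight $r$ in rank $r$ (see \cite[Lemma 2 and the start of Section 4]{PP}), and the much more involved \cite[Theorem 2]{PP}, combined with \cite{CV}, would give $\Delta$ here. So the factor $\Delta+1$ is not new as a fact about hypergraphs, although we have not seen it applied to the theorem of \cite{PLN}. Our estimate for a filled constraint is also the one behind basic iterative packing. What we drop is the inductive construction around it. No matching is split or altered once chosen, any maximal matching will do in each round, and the estimate is needed for just one edge.

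Looking at whatever finishes last is a classical idea in scheduling. It appears in Graham's analysis of list scheduling \cite{Gra}, and in the factor-$2$ bound for dense open-shop schedules, which is attributed to Racsm\'any (see \cite{BF}). Lemma~\ref{lem:last} is the open-shop argument with capacities and with $\Delta+1$ resources per task. The contribution here is the observation that this argument can replace the analysis in \cite{PLN}.

\section{Preliminaries}

\textbf{The problem:} We are given a bipartite graph $G=(A\cup P,E)$ with $n$ items $A$ and $m$ platforms $P$, and groups $A_1,\dots,A_\chi$ that cover $A$. No item lies in more than $\Delta$ groups. Each item $a$ ranks the platforms, and $R_{a,k}$ is the set of its first $k$ choices, so $R_{a,m}$ contains all its neighbours. Put
\[
E_a=\{(a,p)\in E: p\in P\},\quad
E_{p,h}=\{(a,p)\in E: a\in A_h\},\quad
T_{a,k}=\{(a,p)\in E: p\in R_{a,k}\}.
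\]
For $S\subseteq E$ we write $\one_S$ for its indicator vector and $x(S)=\sum_{e\in S}x_e$. All numerical inputs are rational.

A \emph{matching} is a set $M\subseteq E$ with $|M\cap E_a|\le 1$ for every item $a$. A platform may receive many items. The analysis in \cite{PLN} relies on this convention, although their introduction also mentions giving an item several platforms. Appendix~\ref{app} treats that variant.

\begin{definition}[\textbf{Group fairness}]\label{def:group}
Given integers $u_{p,h}\ge 0$, a matching $M$ is \emph{group-fair} if $|M\cap E_{p,h}|\le u_{p,h}$ for all $p\in P$ and $h\in[\chi]$.
\end{definition}

\begin{definition}[\textbf{Probabilistic individual fairness}]\label{def:ind}
Given $L_{a,k},U_{a,k}\in[0,1]$, a distribution $\cD$ over matchings is \emph{individually fair} if
\[
L_{a,k}\le \Pr_{M\sim\cD}[M\cap T_{a,k}\ne\emptyset]\le U_{a,k}\qquad\text{for all }a\in A,\ k\in[m].
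\]
\end{definition}

\textbf{Objective:} An instance is \emph{feasible} if it has an individually fair distribution over group-fair matchings. In that case $\OPT$ is the largest expected matching size of such a distribution.

\subsection{Results}

Computing $\OPT$ is NP-hard, even when the individual constraints are vacuous \cite{NNP}. We prove the following approximation result, which Table~\ref{tab} compares with the original.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
On every feasible instance, one can compute in polynomial time a distribution over group-fair matchings that has expected size at least $\OPT/(\Delta+1)$ and satisfies the individual fairness constraints scaled by $1/(\Delta+1)$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \cite[Theorem 4.1]{PLN} & Theorem~\ref{thm:informal}\\
\hline
Scaling factor $f$ & $2(\Delta+1)(\log(n/\epsilon)+1)$ & $\Delta+1$\\
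\hline
Additive error in individual fairness & $\epsilon/f$ & none\\
\hline
Violation of group fairness & none & none\\
\hline
\end{tabular}
\caption{The guarantees given by the two proofs.}\label{tab}
\end{table}

\section{$(\Delta+1)$ bicriteria approximation algorithm}

Part (a) below is the main statement. Part (b) gives the form printed in \cite{PLN}, which has $\OPT+\epsilon$ in the size bound.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
There is a deterministic polynomial-time algorithm that, given an instance and a rational $f\ge\Delta+1$, either correctly reports infeasibility or computes a number $\lambda$, with $\lambda\ge\OPT$ if the instance is feasible, together with the following.
\begin{enumerate}
\item[(a)] A distribution $\cD$ over at most $|E|+1$ group-fair matchings, with expected size $\lambda/f$, such that for all $a\in A$ and $k\in[m]$,
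\[
\frac{L_{a,k}}{f}\le\Pr_{M\sim\cD}[M\cap T_{a,k}\ne\emptyset]\le\frac{U_{a,k}}{f}.
\]
\item[(b)] Given also $\epsilon>0$ with $f\ge\Delta+1+\epsilon$, and provided that a nonempty group-fair matching exists, a distribution $\cD'$ over group-fair matchings, with expected size $(\lambda+\epsilon)/f$, such that for all $a\in A$ and $k\in[m]$,
\[
\frac{L_{a,k}}{f}\le\Pr_{M\sim\cD'}[M\cap T_{a,k}\ne\emptyset]\le\frac{U_{a,k}+\epsilon}{f}.
\]
\end{enumerate}
\end{theorem}

The theorem of \cite{PLN} asks for expected size at least $(\OPT+\epsilon)/f_\epsilon$ and for probabilities between $(L_{a,k}-\epsilon)/f_\epsilon$ and $(U_{a,k}+\epsilon)/f_\epsilon$, where $f_\epsilon=O(\Delta\log(n/\epsilon))$. Part (b) gives this with $f=\Delta+1+\epsilon$, which for $\epsilon\le1$ is at most their value of $f_\epsilon$ in Table~\ref{tab}.

The conditions in (b) lose nothing, since the printed ``$+\epsilon$'' forces them. A positive expected size requires a nonempty group-fair matching. Also, on a single platform that accepts only one of the $n$ items, with vacuous individual constraints, we have $\OPT=1$ and the printed bound requires $f_\epsilon\ge1+\epsilon$. So for every $\epsilon$ at which the printed statement can hold with $f_\epsilon\ge\Delta$, we have $\Delta+1+\epsilon\le 2f_\epsilon$. Part (a) needs neither condition.

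\subsection{Model Formulation}

Call the sets $E_a$ and $E_{p,h}$ \emph{constraints}, and give them \emph{capacities} $1$ and $u_{p,h}$ respectively. Write $b_C$ for the capacity of a constraint $C$. Then $M\subseteq E$ is a group-fair matching exactly when $|M\cap C|\le b_C$ for every $C$. We say that $M$ \emph{fills} $C$ if equality holds. An edge $(a,p)$ lies in at most $\Delta+1$ constraints: $E_a$, and one for each group of $a$.

\begin{lp}\label{lp}
\begin{align*}
\max\quad & x(E)\\
\text{such that}\quad & L_{a,k}\le x(T_{a,k})\le U_{a,k} && \text{for all } a\in A,\ k\in[m],\\
& x(C)\le b_C && \text{for every constraint } C,\\
& x_e\ge0 && \text{for all } e\in E.
\end{align*}
\end{lp}

This is \cite[LP 4.2]{PLN}, in which $x(E_a)\le1$ is implied by $U_{a,m}\le1$.

\subsection{Algorithm}

Algorithm~\ref{alg} makes two changes to the loop and output of \cite[Algorithm 1]{PLN}. It continues until the residual vector is zero. It also divides the weights by $f$ instead of by their sum, and gives the unused probability to the empty matching. The second change is what secures the upper bounds $U_{a,k}/f$.

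\begin{algorithm}[ht]
\caption{Greedy-Lottery}\label{alg}
\DontPrintSemicolon
\KwIn{An instance and a number $f\ge\Delta+1$}
\KwOut{The distribution $\cD$ of Theorem~\ref{thm:main}(a), or ``infeasible''}
Find an optimal solution $x$ of LP~\ref{lp}. If there is none, return ``infeasible''.\;
$y\leftarrow x$\;
\While{$y\ne0$}{
  Choose any inclusion-maximal group-fair matching $M$ within $\{e: y_e>0\}$.\;
  $\alpha\leftarrow\min_{e\in M}y_e$\;
  Record $(M,\alpha)$ and set $y\leftarrow y-\alpha\one_M$.\;
}
Give each recorded $M$ probability $\alpha/f$, and give the rest to the empty matching.\;
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:last}
The loop stops after $t\le|E|$ rounds, and the recorded pairs $(M_i,\alpha_i)$ satisfy
\[
\sum_{i=1}^t\alpha_i\one_{M_i}=x\qquad\text{and}\qquad\sum_{i=1}^t\alpha_i\le\Delta+1.
\]
\end{lemma}

\begin{proof}
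The vector $y$ only decreases, and it stays nonnegative. If $y_e>0$, then every constraint $C\ni e$ has $b_C\ge x_e>0$, and so $b_C\ge1$. Thus $\{e\}$ is a group-fair matching, and the maximal matching chosen is nonempty. Each round therefore sets a new coordinate of $y$ to zero. This gives $t\le|E|$ and the first identity.

Suppose that $t\ge1$, and fix an edge $e=(a,p)$ of the last matching $M_t$. Then $y_e>0$ at the start of every round. Hence every $M_i$ fills a constraint containing $e$: if $e\in M_i$ it fills $E_a$, and if $e\notin M_i$ this follows from maximality. For each constraint $C\ni e$,
\[
b_C\sum_{i:\,M_i\text{ fills }C}\alpha_i\ \le\ \sum_{i=1}^t\alpha_i\,|M_i\cap C|\ =\ x(C)\ \le\ b_C .
\]
Since $b_C\ge1$, the rounds that fill $C$ have total weight at most $1$. At most $\Delta+1$ constraints contain $e$, so $\sum_i\alpha_i\le\Delta+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
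A matching has at most one edge in $T_{a,k}$. So any random matching $M$ with marginals $z_e=\Pr[e\in M]$ satisfies
\begin{equation}\label{eq:marg}
\mathbb{E}|M|=z(E)\qquad\text{and}\qquad\Pr[M\cap T_{a,k}\ne\emptyset]=z(T_{a,k}).
\end{equation}
In particular, on a feasible instance the marginals of an optimal distribution form a solution of LP~\ref{lp} of value $\OPT$. Hence a report of infeasibility is correct, and we may take $\lambda=x(E)$.

By Lemma~\ref{lem:last}, the recorded matchings receive total probability at most $(\Delta+1)/f\le1$. So $\cD$ is a distribution, and its marginals are $z=x/f$. Part (a) now follows from \eqref{eq:marg} and the LP constraints.

In (b), the empty matching has probability at least $\epsilon/f$ under $\cD$. By assumption, some single edge forms a group-fair matching. Move probability $\epsilon/f$ from the empty matching to this one. The expected size grows by $\epsilon/f$, and each probability in \eqref{eq:marg} grows by $0$ or $\epsilon/f$.

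The algorithm solves one LP of polynomial size, and finds each of at most $|E|$ maximal matchings by one scan of the edges. If $Q$ is the least common denominator of the entries of $x$, then every $y_e$ and every $\alpha_i$ is a multiple of $1/Q$ in $[0,1]$. The running time is therefore polynomial.
\end{proof}

\section{Conclusion}

The logarithm in the main theorem of \cite{PLN} comes from the analysis, and following one edge through the greedy loop removes it. Lemma~\ref{lem:last} also covers a run that is stopped early, since such a run is a prefix of a complete one. (The experiments in \cite{PLN} report ratios larger than the lemma permits. This suggests that the implementation differs from the pseudocode, but we have not examined it.) The proof uses the fact that a subset of a group-fair matching is group-fair, so it does not address group lower bounds.

\appendix
\section{Dealing with several platforms per item}\label{app}

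This appendix is not used in the proof above. It shows that allowing one platform per item does not weaken the theorem. If an item may receive several platforms, individual fairness can be read in two ways.

In the first reading, $L_{a,k}$ and $U_{a,k}$ bound $\mathbb{E}|M\cap T_{a,k}|$. This is the quantity that \cite[LP 4.2 and Lemma 4.12]{PLN} compute with. LP~\ref{lp} is then still a relaxation, because $x(E_a)\le U_{a,m}\le1$. So Theorem~\ref{thm:main} holds unchanged.

In the second reading, they bound $\Pr[M\cap T_{a,k}\ne\emptyset]$. Keeping only the best platform assigned to each item preserves these probabilities, so the fairness and infeasibility guarantees of Theorem~\ref{thm:main} still hold. However, $\OPT$ can now exceed the LP value, and no polynomial-time algorithm can also meet the size guarantee unless $\mathrm{P}=\mathrm{NP}$.

\begin{proposition}
In the second reading, consider instances with $\Delta=1$ and all $L_{a,k}=0$. Suppose that a deterministic algorithm, in time polynomial in the input size and $1/\epsilon$, lists a distribution over group-fair assignments with
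\[
\mathbb{E}|M|\ge\frac{\OPT-\epsilon}{f}\qquad\text{and}\qquad
\Pr[M\cap E_a\ne\emptyset]\le\frac{U_{a,m}+\epsilon}{f}\quad\text{for all }a\in A,
\]
for some positive $f=O(\log(n/\epsilon))$. Then $\mathrm{P}=\mathrm{NP}$.
\end{proposition}

\begin{proof}
Let $H$ be a graph with $n$ vertices, $m$ edges and degrees $d_a\ge1$, and let $K\in[n]$. Take the vertices as items and the edges as platforms, joined by incidence, with arbitrary preferences. Use a single group, with bound $1$ on every platform. Set all $U_{a,k}=1/K$ and $\epsilon=1/(4mK)$.

Suppose that $H$ is $K$-colourable. Choosing one of the $K$ colour classes uniformly and giving its items all their platforms shows that $\OPT\ge2m/K$. For $M$ in the output, let $S(M)$ be the set of items that receive all their platforms. This set is independent in $H$. Put $q=(1/K+\epsilon)/f$. Every item $a$ satisfies both
\[
\mathbb{E}|M\cap E_a|\le d_aq\qquad\text{and}\qquad \mathbb{E}|M\cap E_a|\le(d_a-1)q+\Pr[a\in S(M)].
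\]
Use the second bound for one item $a$ and the first for all the others. This gives
\[
\Pr[a\in S(M)]\ \ge\ \frac{2m/K-\epsilon}{f}-(2m-1)q\ =\ \frac{1/K-2m\epsilon}{f}\ =\ \frac1{2Kf}.
\]
So for every vertex set $W$, some listed $S(M)$ contains at least $|W|/(2Kf)$ vertices of $W$. Covering the vertices greedily by these sets colours $H$ with at most $2Kf\ln n+1=O(K\log^2n)$ colours.

Trying every $K\in[n]$ and keeping the best colouring found approximates the chromatic number within $O(\log^2 n)$. By \cite{Zuc}, approximating it within $n^{1-\delta}$ is NP-hard for every fixed $\delta>0$.
\end{proof}

\end{document}
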